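\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\pr}{Pr}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\mathbft}[1]{\ensuremath{\tilde{\mathbf{#1}}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{Restricted Isometry of Sparse Volterra Models:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse Volterra filter can be identified from a short data record if its regression matrix has the restricted isometry property (RIP). Kekatos and Giannakis proved that on the order of $s^2\log L$ uniformly distributed input samples suffice for a second-order filter with memory $L$ and $s$ nonzero coefficients. Their proof estimates eleven classes of Gram matrix entries separately, and controls the dependence among rows through the Hajnal--Szemer\'edi theorem on equitable colorings. This paper gives a one-page proof that invokes neither graph theory nor any outside concentration inequality. One identity writes every centered Gram entry as a weighted average of martingales, and convexity of the exponential does the rest. The same argument lowers the constant in the theorem from $2835$ to $162$, and applies to filters of any order.
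\end{abstract}

\section{Introduction}
Volterra filters describe a nonlinear system with memory by a polynomial in its most recent inputs \cite{MaSi00}. The number of coefficients is large even at low orders, but often only a few of them are nonzero. Compressed sampling can then recover the filter from fewer measurements than unknowns, provided the regression matrix has the restricted isometry property (RIP) \cite{CaTa05}, \cite{Ca08}. The obstacle to verifying the RIP is that every input sample enters many rows, so the rows are dependent.

For linear filters, Haupt, Bajwa, Raz, and Nowak \cite{HaNo10} obtained the RIP by bounding the Gram matrix entrywise, after splitting each entry into groups of independent summands. Chaining methods later brought the number of measurements for random convolutions down to nearly linear in the sparsity \cite{KrMeRa14}. For second-order Volterra filters, the entrywise approach was carried out by Kekatos and Giannakis \cite[Theorem~1]{KeGi11}. There the pattern of dependence changes from entry to entry, and three diagonal and eight off-diagonal classes are estimated in turn. For the hardest classes, the independent groups come from the Hajnal--Szemer\'edi theorem applied to a dependency graph, following \cite{Pe01}. Orders above two are left open in \cite{KeGi11}. The closest later work appears to be that of Schaeffer, Tran, Ward, and Zhang \cite[Theorem~3.1]{ScTr18}, who bound the coherence of a cyclic analog of the Volterra matrix at any order. They rely on a Bernstein-type inequality for partly dependent variables (cf.\ \cite{Ja04}).

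The first contribution here is a proof of the Kekatos--Giannakis theorem that never looks for independent groups. In a product of zero-mean functions of delayed inputs, the newest sample has not appeared in any earlier shift of that product. The sum over shifts is therefore a martingale, whatever the delays are. Every centered Gram entry is a nonnegative combination of such sums, of total weight at most $9$. A single estimate thus covers the whole Gram matrix, diagonal included.

The second contribution is a stronger statement, obtained at no extra length: the constant is $17.5$ times smaller, and the order of the filter is arbitrary. Section~\ref{sec:problem} sets up the model. Section~\ref{sec:rip} states the theorem and traces the ingredients of its proof to their sources. Section~\ref{sec:conclusions} concludes, and the Appendix contains the entire proof.

\emph{Notation:} Vectors and matrices are in boldface, and sets in calligraphic type. The identity matrix is $\mathbf{I}$, $\|\cdot\|_p$ is the $\ell_p$-norm, $\E[\cdot]$ is expectation, and logarithms are natural. A vector is $s$-sparse if it has at most $s$ nonzero entries.

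\section{Problem Formulation}\label{sec:problem}

\subsection{Volterra Filter Model}
The noiseless output at time $n$ of a Volterra filter with order $P$ and memory $L$ is a polynomial of degree at most $P$ in $x_n,\ldots,x_{n-L+1}$. Its monomials $\prod_{k}x_{n-k}^{a_k}$ are indexed by the set $\mathcal{A}$ of nonnegative integer vectors $\mathbf{a}=(a_0,\ldots,a_{L-1})$ with $\|\mathbf{a}\|_1\leq P$. There are $M:=\binom{L+P}{P}$ of them. The output is observed at $n=0,\ldots,N-1$, under the following assumption:
\begin{description}
\item[(as1)] the samples $x_{-L+1},\ldots,x_{N-1}$ are independent and uniform on $[-1,1]$.
\end{description}

\subsection{The Modified Regression Matrix}
Monomials are not orthogonal under (as1), so the filter is expanded in an orthonormal basis. Let $p_d$ be the Legendre polynomial of degree $d$, scaled to unit mean square. In particular,
\begin{equation}\label{eq:legendre}
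p_0(x)=1,\qquad p_1(x)=\sqrt{3}\,x,\qquad p_2(x)=\frac{3\sqrt{5}}{2}\left(x^2-\frac13\right).
\end{equation}
Only two properties will be used:
\begin{description}
\item[(p1)] $\E[p_d(x_0)p_e(x_0)]$ equals $1$ if $d=e$, and $0$ otherwise; and
\item[(p2)] $|p_d(x)|\leq\sqrt{2d+1}\leq 3^{d/2}$ for $x\in[-1,1]$.
\end{description}
Both are classical \cite{Sz75}. For $P=2$ they can be read off \eqref{eq:legendre}, because the odd moments of $x_0$ vanish, $\E[x_0^2]=1/3$, and $\E[x_0^4]=1/5$.

The modified Volterra regression matrix $\mathbft{X}\in\mathbb{R}^{N\times M}$ has entries
\begin{equation}\label{eq:X}
\tilde{X}_{n,\mathbf{a}}:=\frac{1}{\sqrt{N}}\prod_{k=0}^{L-1}p_{a_k}(x_{n-k}),\qquad n=0,\ldots,N-1,\quad \mathbf{a}\in\mathcal{A}.
\end{equation}
For $P=2$, row $n$ consists of
\begin{equation*}
\frac{1}{\sqrt N},\qquad \sqrt{\frac{3}{N}}\,x_{n-k},\qquad \frac32\sqrt{\frac5N}\left(x_{n-k}^2-\frac13\right),\qquad \frac{3}{\sqrt N}\,x_{n-k}x_{n-l}\quad(k<l).
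\end{equation*}
These are the constant, linear, quadratic, and bilinear blocks of the matrix studied in \cite{KeGi11}.

\section{Identifiability of Sparse Volterra Models}\label{sec:rip}
Recoverability is assessed through the following notion \cite{CaTa05}.

\begin{definition}[Restricted Isometry Property]\label{def:RIP}
Matrix $\mathbft{X}$ possesses RIP $\delta_s$ if every $s$-sparse $\mathbf{h}\in\mathbb{R}^M$ satisfies
\begin{equation*}
\left|\|\mathbft{X}\mathbf{h}\|_2^2-\|\mathbf{h}\|_2^2\right|\leq\delta_s\|\mathbf{h}\|_2^2.
\end{equation*}
\end{definition}

For example, if $\delta_{2s}<\sqrt2-1$, then $\ell_1$-norm minimization recovers every $s$-sparse $\mathbf{h}$ from $\mathbft{X}\mathbf{h}$ \cite{Ca08}. The main result is stated next and proved in the Appendix.

\begin{theorem}[RIP for Volterra filters of any order]\label{th:rip}
Let $P\geq2$, $L\geq4$, and $s\geq1$, and let $\mathbft{X}$ be the matrix in \eqref{eq:X} under (as1). Fix $\delta_s,\gamma\in(0,1)$ and any $C\geq2\cdot9^P$. If
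\begin{equation}\label{eq:N}
N\geq\frac{(2P+1)\,C}{(1-\gamma)\delta_s^2}\cdot s^2\log L,
\end{equation}
then $\mathbft{X}$ possesses RIP $\delta_s$ with probability exceeding $1-\exp\left(-\frac{\gamma\delta_s^2}{C}\cdot\frac{N}{s^2}\right)$.
\end{theorem}

Theorem~1 of \cite{KeGi11} is the case $P=2$ and $C=2835$, under the further restrictions $L\geq7$, $N\geq160$, and $s\geq2$. At that order, Theorem~\ref{th:rip} permits $C=162$.

An example shows how the proof works. The inner product of the bilinear columns with delays $\{0,1\}$ and $\{0,2\}$ is the average over $n$ of
\begin{equation*}
9x_n^2x_{n-1}x_{n-2}=3\cdot x_{n-1}x_{n-2}+6\cdot\frac{3x_n^2-1}{2}\,x_{n-1}x_{n-2}.
\end{equation*}
Apart from the weights $3$ and $6$, every factor on the right has mean zero and magnitude at most one. Summed over $n$, each of the two products is a martingale with increments bounded by one. The weights add up to $9$, the maximum of the left-hand side, so nothing is lost in the split.

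\begin{remark}
The tail bound \eqref{eq:entry} obtained for each Gram entry is exactly what Hoeffding's inequality gives for an average of $N$ \emph{independent} variables in $[-3^P,3^P]$. In this sense, the dependence among the rows of $\mathbft{X}$ costs nothing.
\end{remark}

\begin{remark}
The individual steps are classical. The passage from Gram entries to the RIP is that of \cite{HaNo10}, \cite{KeGi11}. Lemma~\ref{le:mgf} is proved by the argument of Hoeffding \cite{Ho63} and Azuma \cite{Az67}. Identity \eqref{eq:identity} is the Hoeffding decomposition \cite{Ho48} of a product, and the use of convexity to average dependent sums goes back to \cite[Sec.~5]{Ho63}. The bound $3^P$ on the summands also appears in \cite{ScTr18}. What is added here is the observation that these steps fit together without loss: each term of the decomposition sums over time to a martingale, and the weights total at most $3^P$.
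\end{remark}

\begin{remark}
A general-purpose inequality could also replace the colorings. Sums in which each independent variable affects few summands are treated in \cite{GaLo12}, where it is noted that they have bounded differences. For $P=2$, a Gram entry has summands in $[-9/N,9/N]$, and $x_m$ enters $d_m\leq4$ of them, with $\sum_m d_m\leq4N$. McDiarmid's inequality \cite{Mc89} with differences $18d_m/N$ then yields $C=2592$. That route moves the work into the cited inequality, whose standard proof needs a Doob martingale in addition to the argument of Lemma~\ref{le:mgf}. It also loses a factor of $16$ in the constant.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
The RIP of the Volterra regression matrix follows from multiplying out one product and averaging over the newest input sample. This removes the case analysis and the graph coloring from the proof in \cite{KeGi11}, improves its constant, and gives the scaling $s^2\log L$ at every fixed order. The quadratic dependence on $s$ is unchanged. It arises from bounding the Gram matrix entrywise, and lowering it would require a different method.

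\appendix
One lemma is needed before the proof of Theorem~\ref{th:rip}.

\begin{lemma}[Sums of shifted zero-mean products]\label{le:mgf}
Assume (as1). Let $u_0,\ldots,u_{L-1}:[-1,1]\to[-1,1]$ be measurable with $\E[u_k(x_0)]=0$. For a nonempty set $\cK\subseteq\{0,\ldots,L-1\}$, define
\begin{equation}\label{eq:Z}
Z_{\cK}:=\sum_{n=0}^{N-1}\prod_{k\in\cK}u_k(x_{n-k}).
\end{equation}
Then $\E[e^{\theta Z_{\cK}}]\leq e^{N\theta^2/2}$ for every real $\theta$.
\end{lemma}

\begin{IEEEproof}
Let $z_n$ be the $n$-th summand in \eqref{eq:Z}, and let $m:=\min\cK$. The sample $x_{n-m}$ appears in exactly one factor of $z_n$, and in none of $z_0,\ldots,z_{n-1}$. Averaging over this sample alone therefore turns $z_n$ into zero and leaves the earlier summands unchanged. Since $|z_n|\leq1$, convexity gives $e^{\theta z_n}\leq\cosh\theta+z_n\sinh\theta$. Hence
\begin{equation*}
\E\left[e^{\theta(z_0+\cdots+z_n)}\right]\leq\cosh\theta\cdot\E\left[e^{\theta(z_0+\cdots+z_{n-1})}\right].
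\end{equation*}
Apply this for $n=N-1,\ldots,0$, and use $\cosh\theta\leq e^{\theta^2/2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:rip}]
Let $\mathbf{D}:=\mathbft{X}^T\mathbft{X}-\mathbf{I}$, and fix $\mathbf{a},\mathbf{b}\in\mathcal{A}$, possibly equal.

\emph{Step 1: Expanding an entry.} Set $\mu_k:=1$ if $a_k=b_k$, and $\mu_k:=0$ otherwise. By (p1), $\mu_k$ is the mean of $p_{a_k}p_{b_k}$. On $[-1,1]$,
\begin{equation*}
|p_{a_k}p_{b_k}-\mu_k|\leq r_k:=3^{(a_k+b_k)/2}-\mu_k.
\end{equation*}
Indeed, for $a_k\neq b_k$ this is (p2); for $a_k=b_k=0$ both sides vanish; and for $a_k=b_k\geq1$ it follows from $0\leq p_{a_k}^2\leq3^{a_k}$ and $r_k\geq 2$. Thus $p_{a_k}p_{b_k}=\mu_k+r_ku_k$, with $u_k$ as in Lemma~\ref{le:mgf} (take $u_k:=0$ if $r_k=0$). The $(\mathbf{a},\mathbf{b})$ entry of $\mathbf{I}$ is $\prod_k\mu_k$, so multiplying out gives
\begin{equation}\label{eq:identity}
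ND_{\mathbf{a}\mathbf{b}}=\sum_{n=0}^{N-1}\left[\prod_{k=0}^{L-1}\bigl(\mu_k+r_ku_k(x_{n-k})\bigr)-\prod_{k=0}^{L-1}\mu_k\right]=\sum_{\cK}w_{\cK}Z_{\cK}.
\end{equation}
Here $\cK$ runs over all subsets of $\{0,\ldots,L-1\}$, with $Z_{\emptyset}:=0$ and $w_{\cK}:=\prod_{k\in\cK}r_k\prod_{k\notin\cK}\mu_k\geq0$. The total weight is
\begin{equation*}
W:=\sum_{\cK}w_{\cK}=\prod_{k=0}^{L-1}(\mu_k+r_k)=3^{(\|\mathbf{a}\|_1+\|\mathbf{b}\|_1)/2}\leq3^P.
\end{equation*}

\emph{Step 2: Bounding an entry.} By \eqref{eq:identity}, convexity of the exponential, and Lemma~\ref{le:mgf} (whose bound is trivial for $Z_{\emptyset}$),
\begin{equation*}
\E\left[e^{\theta ND_{\mathbf{a}\mathbf{b}}}\right]\leq\sum_{\cK}\frac{w_{\cK}}{W}\,\E\left[e^{\theta WZ_{\cK}}\right]\leq e^{9^PN\theta^2/2}.
\end{equation*}
For $t>0$, Markov's inequality with $\theta=\pm t/9^P$ yields
\begin{equation}\label{eq:entry}
\pr\left(|D_{\mathbf{a}\mathbf{b}}|>t\right)\leq2\exp\left(-\frac{Nt^2}{2\cdot9^P}\right).
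\end{equation}

\emph{Step 3: From entries to the RIP.} If all $M^2$ entries of $\mathbf{D}$ have magnitude at most $\delta_s/s$, then by the Cauchy--Schwarz inequality every $s$-sparse $\mathbf{h}$ satisfies
\begin{equation*}
\left|\|\mathbft{X}\mathbf{h}\|_2^2-\|\mathbf{h}\|_2^2\right|=|\mathbf{h}^T\mathbf{D}\mathbf{h}|\leq\frac{\delta_s}{s}\|\mathbf{h}\|_1^2\leq\delta_s\|\mathbf{h}\|_2^2.
\end{equation*}
For $L\geq4$ we have $M=\frac{(L+1)(L+2)}{2}\prod_{i=3}^P\left(1+\frac{L}{i}\right)\leq L^P$, and so $2M^2<L^{2P+1}$. By \eqref{eq:entry}, the union bound, and $C\geq2\cdot9^P$, the RIP fails with probability at most
\begin{equation*}
2M^2\exp\left(-\frac{N\delta_s^2}{Cs^2}\right)<\exp\left((2P+1)\log L-\frac{N\delta_s^2}{Cs^2}\right)\leq\exp\left(-\frac{\gamma\delta_s^2}{C}\cdot\frac{N}{s^2}\right),
\end{equation*}
where the last inequality is \eqref{eq:N}.
\end{IEEEproof}

\end{document}
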